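# On the Time Spent on Wrong Manifolds by the Accelerated Proximal Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** On degenerate or nearly degenerate problems, the proximal gradient algorithm can keep the same wrong sparsity pattern for arbitrarily long. We ask how long its accelerated version can do so. For a quadratic loss, the longest stay on a wrong face of dimension $d$, condition number $\kappa$ and relative margin $\delta$ is $\Theta(\sqrt\kappa\,\min\{d,\log(1/\delta)\})$, and no inertial sequence in $[0,1]$ does better. In particular, a lasso sign pattern with independent columns that lasts long enough is exactly that of a solution, without any qualifying condition. For smooth losses and curved manifolds, we show that the qualifying condition is generically necessary for the accelerated method to identify. In the simplest degenerate case, the iterates reach and leave the optimal manifold forever, with bounded gaps, as Bareilles and Iutzeler observed numerically.

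**Keywords:** Accelerated proximal gradient · Identification · Degeneracy · Oscillation

## 1 Introduction

This paper is about the structure of the iterates produced when solving

$$\min_{x\in\mathbb R^n}F(x):=f(x)+g(x),\tag{1.1}$$

with $f$ convex and smooth, and $g$ convex and nonsmooth. The standard example is the lasso, for which the proximal gradient algorithm and its accelerated version FISTA [2, 17] return sparse points. A user who sees the same sign pattern for many iterations is tempted to trust it. Two-phase methods use this signal to switch to a reduced problem [16].

Identification theory supports this practice only asymptotically. Under a qualifying condition, the iterates end up on the manifold that carries the solution [3, 9, 12]. Bounds on the time this takes [18, 25] depend on a nondegeneracy margin and blow up as it vanishes. Without qualification, the structure of the iterates is known to lie between that of the solution and a larger one [6, 8, 10], and the pattern selected by the proximal gradient depends on the starting point [21]. Exact identification can be restored by adding a thresholding rule [7]. Liu, Lu and Ge [14] recently obtained it for the unmodified primal-dual hybrid gradient method on linear programs.

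Bareilles and Iutzeler [1, Sec. 2.5] reported that inertia changes this picture. On one of their unqualified examples, the proximal gradient never reaches the optimal manifold, whereas the accelerated method reaches it, leaves it, and comes back periodically. They call this behavior exploratory, and it suggests the following question.

> *For how many consecutive iterations can the accelerated method stay on a wrong manifold?*

We answer it for quadratic $f$ and the flat pieces of an arbitrary convex $g$. Consider a piece of dimension $d$ on which $f$ has condition number $\kappa$. Let $\delta$ be the margin by which it fails to be optimal, and let $R$ bound the residuals during the stay. The proximal gradient can stay for order $\kappa\log(R/\delta)$ iterations, and forever if $\delta=0$. For FISTA, the worst case is

$$\Theta\big(\sqrt\kappa\,\min\{d,\ \log(R/\delta)\}\big)$$

as soon as $R/\delta$ exceeds a constant (Theorems 3.2 and 3.5). The upper bound holds from any starting point and at any time, and it remains finite when $\delta=0$. It does not come from fast convergence, since the local linear rate of FISTA is worse than that of the proximal gradient [12, 26]. Instead, we show that the convex hull of a long enough run of iterates contains an exact minimizer.

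We then turn to smooth losses and curved manifolds. Failure of the qualifying condition means only that *some* convergent sequence misses the manifold. We prove that, generically, *every* nonterminating run of FISTA misses it infinitely often, and we establish the recurrence seen in [1] (Theorem 4.1).

The oscillation of FISTA around a fixed point is well known [12, 19, 26]. So is the recovery of that point by combinations of iterates with signed weights; see [23]. Our argument needs nonnegative weights. For constant inertia, these come from a classical fact on polynomials [5, 20], and Kozma and Oravecz [11] bound gaps between zeros of trigonometric polynomials in a similar spirit. Positivity is also central in [14], through generating functions. Our main technical step constructs such weights for the time-varying inertia of FISTA, on windows of optimal worst-case length.

Section 2 sets up the problem and explains the mechanism. Section 3 contains the upper and lower bounds, and Section 4 treats curved manifolds. Section 5 examines the two provisional methods of [1] and the limits of our assumptions.

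## 2 Proximal Gradient, Inertia, and Cells

### 2.1 Proximal Gradient

**Assumption 1 (On the problem).** The function $f$ is convex with an $L$-Lipschitz gradient, and $g$ is proper, convex and lower semi-continuous. The minimum $F^\star$ is attained, and $0<\gamma\le1/L$.

The operator $\mathcal T_\gamma(y)=\operatorname{prox}_{\gamma g}(y-\gamma\nabla f(y))$ is nonexpansive, and its fixed points are the minimizers of $F$. For all $x,y$, it satisfies [4, Lem. 1]

$$F(\mathcal T_\gamma(y))+\tfrac1{2\gamma}\|\mathcal T_\gamma(y)-x\|^2\le F(x)+\tfrac1{2\gamma}\|y-x\|^2.\tag{2.1}$$

### 2.2 Acceleration

Starting from $x_{-1}=x_0\in\operatorname{dom}g$, with $\alpha_k\in[0,1]$, we consider

$$y_k=x_k+\alpha_k(x_k-x_{k-1}),\qquad u_{k+1}=y_k-\gamma\nabla f(y_k),\qquad x_{k+1}=\operatorname{prox}_{\gamma g}(u_{k+1}).$$

Each step provides a subgradient and a residual:

$$v_k=\frac{u_k-x_k}\gamma\in\partial g(x_k),\qquad r_k=\frac{y_{k-1}-x_k}{\gamma}=\nabla f(y_{k-1})+v_k .$$

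By (2.1) at $(x_k,y_k)$ and induction,

$$F(x_k)+\tfrac1{2\gamma}\|x_k-x_{k-1}\|^2\le F(x_0).\tag{2.2}$$

In particular, $\|r_k\|^2\le8(F(x_0)-F^\star)/\gamma$ for all $k$. We write $(\Delta c)_k=c_{k+1}-c_k$.

**Assumption 2 (On the inertia).** There is $a\ge1$ such that $\beta_k=1-\alpha_k$ satisfies $|(\Delta^j\beta)_k|\le j!\,(a/k)^{j+1}$ for all $j\ge0$ and $k\ge1$.

Nesterov's sequence satisfies this with $a=8$. The sequences of [4] and [13] satisfy it too; see Appendix A.

### 2.3 Identification and cells

Let $x^\star$ be a minimizer lying on a manifold $\mathsf M$, and let $u^\star=x^\star-\gamma\nabla f(x^\star)$. The qualifying condition of [1] is

$$\operatorname{prox}_{\gamma g}(u)\in\mathsf M\quad\text{for all }u\text{ near }u^\star.\tag{QC}$$

If it holds and $x_k\to x^\star$, then $u_k\to u^\star$, so $x_k\in\mathsf M$ for large $k$.

To describe structure away from the solution, we call *cell* a nonempty set $\mathsf S=\{x:\partial g(x)=D\}$ with $D\ne\emptyset$. The cells of the $\ell_1$ norm are the sign patterns. Those of the indicator of a polyhedron are its relatively open faces. A cell is *wrong* if it contains no minimizer. Its *margin* is

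$$\delta=\inf_{x\in\mathsf S}\operatorname{dist}(0,\partial F(x)),$$

which can be zero for a wrong cell.

**Lemma 2.1.** *A cell $\mathsf S$ is convex, and $g(x')-g(x)=\langle v,x'-x\rangle$ for all $x,x'\in\mathsf S$ and $v\in D$.*

*Proof.* The subgradient inequalities at $x$ and $x'$ give the equality. By convexity, $g$ then coincides on $[x,x']$ with its minorant $g(x)+\langle v,\cdot-x\rangle$. Hence $D\subset\partial g(z)$ for $z\in(x,x')$. Conversely, since $g$ is affine on this segment, an affine minorant that is exact at $z$ is exact at $x$. Thus $\partial g(z)\subset D$. ∎

Suppose now that $f$ is quadratic with Hessian $H$. Let $\Pi$ be the orthogonal projection onto the linear space $V$ parallel to $\mathsf S$. By Lemma 2.1, the affine map

$$G(x)=\Pi(\nabla f(x)+v),\qquad x\in\operatorname{aff}\mathsf S,$$

does not depend on $v\in D$. Its linear part is $H_{\mathsf S}=\Pi H|_V$. We denote the distinct positive eigenvalues of $H_{\mathsf S}$ by $\lambda_1<\dots<\lambda_d$, so that $d\le\dim\mathsf S$, and we set $\kappa=1/(\gamma\lambda_1)$.

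The component of $G(x)$ in $\ker H_{\mathsf S}$ is a constant vector, which we call the *drift* of $\mathsf S$. It vanishes when $H_{\mathsf S}$ is invertible. It also vanishes on every cell of a constrained least-squares problem, because there $\Pi v=0$ and $f$ is bounded below. Nonzero drift corresponds to the constant-step regimes of [26].

### 2.4 Why inertia forces an exit

**Example 2.1.** Let $\kappa>1$, $\hat x\le0$, and $F(x)=\frac{(x-\hat x)^2}{2\gamma\kappa}-x+|x|$ on $\mathbb R$. The cell $(0,\infty)$ is wrong, with margin $|\hat x|/(\gamma\kappa)$. Without inertia, $x_k=\hat x+(1-1/\kappa)^k(x_0-\hat x)$ as long as this is positive. From $x_0>0$, the stay therefore lasts at least $(\kappa-1)\ln(|r_1|/\delta)$ iterations. It lasts forever if $\hat x=0$, which is the failure case of [1, Sec. 2.3].

With constant inertia $\alpha$ and $q=1-1/\kappa$, the motion in this cell is governed by the roots of $z^2-q(1+\alpha)z+q\alpha$. For $\alpha=1$ and $q=\cos^2\theta$, they are $\cos\theta\,\mathrm e^{\pm\mathrm i\theta}$, so $x_k-\hat x$ must change sign. The following classical fact [5, 20] handles several frequencies at once.

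**Lemma 2.2.** *Let $z_1,\dots,z_d$ be distinct nonzero complex numbers with arguments $\theta_i\in(0,\pi)$, and let $N_0=\sum_i(\lfloor\pi/\theta_i\rfloor+1)$. Some polynomial of degree $N_0$ with positive coefficients vanishes at every $z_i$. Consequently, if $\operatorname{Re}\sum_ic_iz_i^k\ge0$ for $N_0+1$ consecutive values of $k$, then all $c_i$ are zero.*

*Proof.* The points $z_i^k$, $0\le k\le\lfloor\pi/\theta_i\rfloor+1$, lie in no closed half-plane bounded by a line through the origin. Some combination of them with positive coefficients is therefore zero. Multiplying these $d$ polynomials proves the first claim.

The coefficients of the product give a vanishing positive combination of the $N_0+1$ nonnegative terms, so each term is zero. Since $N_0\ge2d$, the Vandermonde system in the $z_i$ and $\bar z_i$ gives $c_i=0$. ∎

**Remark 2.1 (Critical inertia).** The roots above are nonreal exactly when $\alpha>(\sqrt\kappa-1)/(\sqrt\kappa+1)$ [19]. At or below this value, they satisfy $0\le z_2\le z_1<1$ with $z_1>0$. For $\hat x=0$, we then have $x_k-z_2x_{k-1}=z_1^k(1-z_2)x_0>0$, and the iterates never leave the wrong cell. The effect studied here thus requires more inertia than the usual strongly convex tuning.

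## 3 Sojourn Times on Wrong Cells

### 3.1 An averaging lemma

For $\sigma\ge1$, we call *$\sigma$-mode* on an integer interval $\mathcal I$ a real sequence $e$ such that

$$e_{k+1}=(1-\sigma^{-2})\big((1+\alpha_k)e_k-\alpha_ke_{k-1}\big)\qquad\text{whenever }k\pm1\in\mathcal I.$$

As $\alpha_k$ varies, a moving average of a mode is no longer a mode. We therefore cannot remove the frequencies one at a time as in Lemma 2.2. The next lemma shows that their costs still add up.

**Lemma 3.1.** *Let Assumption 2 hold, let $K\ge0$, and let $\mathcal I=\{K+2,\dots,K+N\}$.*

*(i) Let $\sigma_1,\dots,\sigma_d\ge1$, with $d\ge1$, and $N\ge60a\sum_i\sigma_i$. There is a probability vector $w$ on $\mathcal I$ such that $\langle w,e\rangle=0$ for every $i$ and every $\sigma_i$-mode $e$.*

*(ii) Let $\sigma\ge1$, let $m\ge1$ be an integer, and let $N\ge60am\sigma$. There are a probability vector $w$ and a vector $w'$ on $\mathcal I$ such that $\|w'\|_1\le2^{1-m}$ and $|\langle w,e\rangle|\le|\langle w',e\rangle|$ for every $\sigma'$-mode $e$ with $\sigma'\le\sigma$.*

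*Proof.* See Appendix B. ∎

### 3.2 Upper bound

**Theorem 3.2.** *Let Assumptions 1 and 2 hold, with $f$ quadratic. Suppose that $x_K,\dots,x_{K+N}$, with $N\ge1$, lie in a cell $\mathsf S$ with zero drift and $d\ge1$. Set $R=\max_{K<k\le K+N}\|r_k\|$.*

*(i) If $N\ge60a\sum_i(\gamma\lambda_i)^{-1/2}$, then a convex combination of these iterates minimizes $F$.*

*(ii) If $N\ge60am\sqrt\kappa$ for an integer $m\ge1$, then a convex combination $\bar x$ of these iterates satisfies $\operatorname{dist}(0,\partial F(\bar x))\le2^{1-m}R$.*

*In particular, if $\mathsf S$ is wrong, then*

$$N<60a\,\min\Big\{\sum_{i=1}^d\frac1{\sqrt{\gamma\lambda_i}},\ \sqrt\kappa\,\log_2\frac{4R}\delta\Big\}\le60a\sqrt\kappa\,\min\Big\{d,\ \log_2\frac{4R}\delta\Big\},\tag{3.1}$$

*where the logarithm is $+\infty$ if $\delta=0$.*

*Proof.* Let $k\in\mathcal I=\{K+2,\dots,K+N\}$. Both $y_{k-1}$ and $x_k$ lie in $\operatorname{aff}\mathsf S$, so $r_k\in V$. Hence

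$$r_k=G(y_{k-1}),\qquad G(x_k)=(I-\gamma H_{\mathsf S})r_k .$$

Since $G$ is affine, whenever $k\pm1\in\mathcal I$,

$$r_{k+1}=(1+\alpha_k)G(x_k)-\alpha_kG(x_{k-1})=(I-\gamma H_{\mathsf S})\big((1+\alpha_k)r_k-\alpha_kr_{k-1}\big).$$

The drift is zero, so $r_k$ lies in the range of $H_{\mathsf S}$. In an orthonormal eigenbasis of this range, each coordinate of $(r_k)$ is a $\sigma_i$-mode, with $\sigma_i=(\gamma\lambda_i)^{-1/2}\in[1,\sqrt\kappa]$.

For a probability vector $w$ on $\mathcal I$, put $\bar x=\sum w_kx_k$ and $\bar v=\sum w_kv_k$. By Lemma 2.1, $\bar x\in\mathsf S$, so $\bar v\in D=\partial g(\bar x)$. For all $k\ge1$,

$$\nabla f(x_k)+v_k=(I-\gamma H)r_k.\tag{3.2}$$

Averaging (3.2) and using $\|I-\gamma H\|\le1$, we obtain

$$\operatorname{dist}(0,\partial F(\bar x))\le\|\nabla f(\bar x)+\bar v\|\le\Big\|\sum w_kr_k\Big\|.$$

With the weights of Lemma 3.1(i), the right-hand side is zero. With those of Lemma 3.1(ii), a coordinatewise comparison bounds it by $\|\sum w'_kr_k\|\le2^{1-m}R$. This proves (i) and (ii).

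The first bound in (3.1) follows from (i). For the second, (3.2) gives $\delta\le R$. If $\delta>0$, then $m=\lfloor\log_2(4R/\delta)\rfloor$ satisfies $2^{1-m}R<\delta$, so (ii) forces $N<60am\sqrt\kappa$. ∎

If the drift is zero and $d=0$, the same proof gives $r_{K+2}=0$. Three consecutive iterates in $\mathsf S$ then include a minimizer.

### 3.3 Consequences for identification

The first consequence requires no uniqueness, qualification or condition on the drift.

**Corollary 3.3 (No false identification).** *Let Assumptions 1 and 2 hold, with $f$ quadratic. If the iterates eventually remain in one cell, then this cell contains a minimizer.*

*Proof.* Let $p$ be the drift and $s_k=\langle p,x_k-x_{k-1}\rangle$. For large $k$, we have $\langle p,r_{k+1}\rangle=\|p\|^2$, that is, $s_{k+1}=\alpha_ks_k-\gamma\|p\|^2$. The sequence $(s_k)$ is bounded by (2.2), and $\alpha_k\to1$. Hence $s_{k+1}-s_k\to-\gamma\|p\|^2$, which forces $p=0$. Theorem 3.2 and the comment after it conclude. ∎

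For the lasso, we get a certificate that does not involve the observations or the regularization weight. Moreover, the time at which the right pattern first appears is controlled by the *second* smallest margin.

**Corollary 3.4 (Lasso).** *Let Assumptions 1 and 2 hold, with $F(x)=\frac12\|Ax-b\|^2+\omega\|x\|_1$ and $\omega>0$.*

*(i) Suppose that $x_K,\dots,x_{K+N}$ share a sign pattern with support $J\neq\emptyset$, that the submatrix $A_J$ is injective, and that $N\ge60a\operatorname{tr}[(\gamma A_J^\top A_J)^{-1/2}]$. Then this is the sign pattern of a solution.*

*(ii) Suppose that $A$ is injective, $n\ge2$, and $N\ge60a\operatorname{tr}[(\gamma A^\top A)^{-1/2}]$. Let $\eta$ be the second smallest of the $n$ numbers $\big||u_i^\star|-\gamma\omega\big|$. If $\|u_k-u^\star\|_\infty<\min\{\eta,\gamma\omega\}$ for $K\le k\le K+N$, then one of $x_K,\dots,x_{K+N}$ has exactly the sign pattern of $x^\star$.*

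*Proof.* Part (i) is Theorem 3.2(i). In (ii), every coordinate of $x_k$, except possibly the one with the smallest margin, has the correct sign. That coordinate, say $i$, has its sign in $\{0,\operatorname{sign}u_i^\star\}$, as does $x_i^\star$. Only one wrong pattern is therefore available. By eigenvalue interlacing, its trace in (i) is at most the trace in (ii), so it cannot fill the window. An empty support is covered by the case $d=0$. ∎

### 3.4 Lower bound

Both regimes of (3.1) are unavoidable, even if the inertia is tuned to the spectrum.

**Theorem 3.5.** *Fix $\gamma>0$ and any sequence $(\alpha_k)$ in $[0,1]$.*

*(i) Let $0<\lambda_1<\dots<\lambda_d\le1/\gamma$. There are a lasso problem in $\mathbb R^d$ with these Hessian eigenvalues and a starting point such that the open positive orthant is wrong and contains $x_0,\dots,x_N$, with*

$$N+1\ge\frac19\max_{j\le d}\frac j{\sqrt{\gamma\lambda_j}}.$$

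*(ii) For every $\kappa\ge2$ and $j\ge1$, there is such an instance in $\mathbb R^j$ with $\gamma\lambda_1=1/\kappa$, $N+1\ge j\sqrt\kappa/18$, and $R/\delta\le132^{\,j}$.*

*Proof.* Write $\gamma\lambda_i=\sin^2\theta_i$ with $\theta_i\in(0,\pi/2]$. Define $p_{-1}=p_0=1$ and

$$p_{k+1}(\theta)=\cos^2\theta\,\big((1+\alpha_k)p_k(\theta)-\alpha_kp_{k-1}(\theta)\big).$$

Then $p_k$ is a trigonometric polynomial of degree at most $2k$, and $p_k(0)=1$. Applying (2.2) to $x\mapsto\frac12x^2\sin^2\theta$ with unit step shows that $|p_k|\le1$. Bernstein's inequality gives $|p_k^{(j)}|\le(2k)^j$.

Fix $j\le d$ and set $N=\lfloor j/(2\mathrm e\theta_j)\rfloor$. For $i\le j$, let $c_i=\prod_{l\le j,\,l\ne i}\theta_l/(\theta_l-\theta_i)$ be the Lagrange weights for extrapolating from $\theta_1,\dots,\theta_j$ to $0$. For $k\le N$, the interpolation remainder gives

$$\Big|1-\sum_{i\le j}c_ip_k(\theta_i)\Big|\le\frac{(2k\theta_j)^j}{j!}\le\frac{(j/\mathrm e)^j}{j!}\le\frac12.\tag{3.3}$$

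Take an orthonormal basis $(\zeta_i)$ of $\mathbb R^d$ whose vectors all have first coordinate $d^{-1/2}$, and let $H=\sum_i\lambda_i\zeta_i\zeta_i^\top$. Let $\hat x$ have first coordinate $-1/4$ and all other coordinates larger than $\sqrt d\,\|c\|$. Up to a constant,

$$F(x)=\tfrac12\langle x-\hat x,H(x-\hat x)\rangle-\langle\mathbf 1,x\rangle+\|x\|_1$$

is a lasso objective. On the open positive orthant, $\partial F(x)=\{H(x-\hat x)\}$, so this cell is wrong and $\delta\ge\lambda_1/4$.

We have $\mathcal T_\gamma(y)=y-\gamma H(y-\hat x)$ whenever the right-hand side has positive coordinates. By (3.3) and $|p_k|\le1$, the points

$$x_k=\hat x+\sqrt d\,\sum_{i\le j}c_i\,p_k(\theta_i)\,\zeta_i,\qquad0\le k\le N,$$

have positive coordinates. They are therefore the iterates started at $x_0$. Since $\theta_j\le\frac\pi2\sqrt{\gamma\lambda_j}$ and $\pi\mathrm e<9$, choosing the best $j$ proves (i).

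For (ii), take $d=j$, $\theta_1=\arcsin\kappa^{-1/2}$ and $\theta_i=(1+\frac{i-1}j)\theta_1$. Then $\lambda_j\le4\lambda_1$, which gives the bound on $N$. Moreover,

$$\|c\|_1\le\sum_{i=1}^j\frac{(2j)^{j-1}}{(i-1)!\,(j-i)!}=\frac{(4j)^{j-1}}{(j-1)!}\le\frac{11^j}4 .$$

Since $r_{k+1}=H(y_k-\hat x)$ and $\|y_k-\hat x\|\le3\sqrt j\,\|c\|$, we get $R/\delta\le12\sqrt j\;11^j\le132^{\,j}$. ∎

Given $d$, $\kappa\ge2$ and $\rho\ge132$, apply (ii) with $j=\min\{d,\lfloor\log_{132}\rho\rfloor\}$. Together with (3.1), this shows that the longest stay with $R/\delta\le\rho$ on a drift-free wrong cell of dimension at most $d$ is $\Theta(\sqrt\kappa\min\{d,\log\rho\})$. By (i), the margin-free bound is also within a factor $O(1+\log d)$ of optimal for *every* spectrum.

## 4 Curved Manifolds and the Qualifying Condition

### 4.1 Local structure

We now allow any smooth loss, and use a decomposition in the spirit of Shapiro [24]. We denote by $h_C$ the support function of a convex set $C$ and by $N_C$ its normal cone.

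**Assumption 3 (On the structure).** Near a minimizer $x^\star$, $f$ is $\mathcal C^2$ and $g=g_0+h_C\circ\Phi$, where:

- $g_0$ and $\Phi$ are $\mathcal C^2$, and $\Phi(x^\star)=0$;
- $B=D\Phi(x^\star)$ is surjective;
- $C$ is closed and convex, with nonempty interior.

The manifold of interest is $\mathsf M=\{\Phi=0\}$.

By the chain rule for submersions [22, Ex. 10.7], near $x^\star$,

$$\partial g(x)=\{\nabla g_0(x)+D\Phi(x)^\top\nu:\ \nu\in C,\ \Phi(x)\in N_C(\nu)\}.\tag{4.1}$$

The multiplier $\nu$ is a continuous function of the point and its subgradient. Let $\nu^\star$ be the multiplier of $-\nabla f(x^\star)$ at $x^\star$. We call $\dim N_C(\nu^\star)$ the *defect*. If it is zero, nearby multipliers are interior to $C$, and (4.1) yields (QC).

**Example 4.1.** Assumption 3 covers the following regularizers from [1].

- For the $\ell_1$ norm, $\Phi$ extracts the zero coordinates of $x^\star$ and $C$ is a cube. The defect counts those coordinates with $|\nabla_if(x^\star)|=1$.
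- For $\max(0,\|x\|_p-1)$, at a point of the sphere with no zero coordinate, $\Phi(x)=\|x\|_p-1$ and $C=[0,1]$. The defect is at most one.
- For the nuclear norm at a matrix of rank $r$, $g_0$ is the sum of the $r$ leading singular values. The map $\Phi$ is the complementary block in smoothly chosen orthonormal bases, and $C$ is the spectral unit ball.

Suppose that (QC) fails. We can then choose a unit vector $\mathsf n\in N_C(\nu^\star)$ and set

$$T=\ker B,\qquad E=\{\xi:B\xi\in\mathbb R\mathsf n\},\qquad H=\nabla^2f(x^\star),\qquad W=\nabla^2\big(g_0+\langle\nu^\star,\Phi\rangle\big)(x^\star).$$

The tangent space $T$ is a hyperplane of $E$.

The matrix $W$ is positive semidefinite on $E$. Indeed, if $B\xi\in\mathbb R_+\mathsf n$, take a curve $x(t)=x^\star+t\xi+O(t^2)$ with $\Phi(x(t))=tB\xi$. For $t\ge0$, $g$ equals $g_0+\langle\nu^\star,\Phi\rangle$ along this curve. The subgradient inequality at $x^\star$ then gives $\langle\xi,W\xi\rangle\ge0$.

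For $V\in\{T,E\}$, define the linearized step $Q_V:V\to V$ by

$$(I+\gamma W)Q_V\xi-(I-\gamma H)\xi\ \perp\ V .$$

It is self-adjoint for the inner product $\langle\cdot,(I+\gamma W)\cdot\rangle$.

**Assumption 4 (On the coupling).** We have $\gamma<1/L$. For some choice of $\mathsf n$, the matrix $H+W$ is positive definite on $E$, and no eigenvector of $Q_E$ lies in $T$.

The eigenvalues of $Q_T$ and $Q_E$ then lie in $(0,1)$.

The eigenvector condition holds for almost every $H$. To see this, let $\ell$ be a linear form on $E$ with kernel $T$. The condition says that $\ell,\ell Q_E,\dots,\ell Q_E^{\dim E-1}$ are independent. Their determinant is a polynomial in $H$. It is not identically zero, because $Q_E$ ranges over all self-adjoint operators as $H$ ranges over the symmetric matrices.

### 4.2 Leaving and returning

**Theorem 4.1.** *Let Assumptions 1 and 3 hold, and suppose that (QC) fails and Assumption 4 holds. Write the eigenvalues of $Q_E$ as $\cos^2\theta_i$ with $\theta_i\in(0,\pi/2)$, and set*

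$$N=2+\sum_i\big(\lfloor\pi/\theta_i\rfloor+1\big).$$

*Suppose that $\alpha_k\to1$, and that $x_k\to x^\star$ without being eventually constant. Then, for all large $K$:*

*(i) at least one of $x_K,\dots,x_{K+N}$ lies outside $\mathsf M$;*

*(ii) if the defect is one, at least one of them lies on $\mathsf M$.*

*Proof.* Suppose that (i) or (ii) fails along a sequence of indices $K\to\infty$. Let $\rho_K=\|x_K-x^\star\|+\|x_{K+1}-x^\star\|$, which is positive since the run is not eventually constant. By nonexpansiveness, $x_{K+j}-x^\star=O(\rho_K)$ for $0\le j\le N$.

Let $\nu_k$ be the multiplier of $v_k$ at $x_k$. Expanding $u_{k+1}=x_{k+1}+\gamma v_{k+1}$ around $x^\star$ gives, for $K<k<K+N$,

$$(I-\gamma H)(y_k-x^\star)=(I+\gamma W)(x_{k+1}-x^\star)+\gamma D\Phi(x_{k+1})^\top(\nu_{k+1}-\nu^\star)+o(\rho_K).$$

As $B$ is surjective, $\nu_{k+1}-\nu^\star=O(\rho_K)$. Along a subsequence, we thus have

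$$\frac{x_{K+j}-x^\star}{\rho_K}\to\xi_j\quad(0\le j\le N),\qquad\frac{\nu_{K+j}-\nu^\star}{\rho_K}\to\eta_j\quad(2\le j\le N).$$

The limits satisfy $\|\xi_0\|+\|\xi_1\|=1$ and

$$(I-\gamma H)(2\xi_j-\xi_{j-1})=(I+\gamma W)\xi_{j+1}+\gamma B^\top\eta_{j+1},\qquad1\le j<N.\tag{4.2}$$

In each of the two cases, we find $V\in\{T,E\}$ and a linear form $\ell$ on $V$, vanishing at no eigenvector of $Q_V$, such that all $\xi_j$ lie in $V$ and

$$\xi_{j+1}=Q_V(2\xi_j-\xi_{j-1}),\qquad\ell(\xi_{j+1})\ge0,\qquad1\le j<N.\tag{4.3}$$

*The windows lie on $\mathsf M$.* Then $\xi_j\in T$, and testing (4.2) against $T$ gives the recurrence with $V=T$. Since $\nu_k\in C$, we have $\langle\mathsf n,\eta_j\rangle\le0$. Choose $\bar\xi$ with $B\bar\xi=\mathsf n$, and put

$$\ell(\xi)=\big\langle\bar\xi,\ (I+\gamma W)\xi-(I-\gamma H)Q_T^{-1}\xi\big\rangle .$$

By (4.2), $\ell(\xi_{j+1})=-\gamma\langle\mathsf n,\eta_{j+1}\rangle\ge0$. Suppose that $Q_T\xi=q\xi$ and $\ell(\xi)=0$. Then $q(I+\gamma W)\xi-(I-\gamma H)\xi$ is orthogonal to $T$ and to $\bar\xi$, hence to $E$. Thus $Q_E\xi=q\xi$, and Assumption 4 gives $\xi=0$.

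*The windows avoid $\mathsf M$ and the defect is one.* Since $C$ has nonempty interior, $N_C(\nu^\star)=\mathbb R_+\mathsf n$. The unit vectors $\mathsf n_k=\Phi(x_k)/\|\Phi(x_k)\|$ belong to $N_C(\nu_k)$, so they tend to $\mathsf n$ along the windows. Hence $B\xi_j\in\mathbb R_+\mathsf n$. The inequalities

$$\langle\mathsf n,\nu_k-\nu^\star\rangle\le0\le\langle\mathsf n_k,\nu_k-\nu^\star\rangle$$

give $\langle\mathsf n,\eta_j\rangle=0$, that is, $B^\top\eta_j\perp E$. So (4.3) holds with $V=E$ and $\ell(\xi)=\langle\mathsf n,B\xi\rangle$. The kernel of $\ell$ is $T$, which contains no eigenvector of $Q_E$.

*Conclusion.* The eigenvalues $\cos^2\vartheta_i$ of $Q_V$ are simple, because a larger eigenspace would meet $\ker\ell$ nontrivially. Let $\zeta_i$ be corresponding eigenvectors and $z_i=\cos\vartheta_i\,\mathrm e^{\mathrm i\vartheta_i}$. The recurrence gives $\xi_j=\sum_i\operatorname{Re}(c_iz_i^j)\zeta_i$ for some complex $c_i$.

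By interlacing, $\sum_i(\lfloor\pi/\vartheta_i\rfloor+1)\le N-2$. Lemma 2.2 applied to $\ell(\xi_2),\dots,\ell(\xi_N)$ yields $c_i\ell(\zeta_i)=0$ for every $i$. Hence $\xi_0=\xi_1=0$, a contradiction. ∎

For generic strongly convex losses, a convergent, nonterminating accelerated run thus identifies $\mathsf M$ if and only if (QC) holds. With defect one, we recover the alternation reported in [1, Fig. 1c]. Curvature enters only through $W$, which may be zero: the endless alternation is caused by degeneracy and also occurs on flat manifolds.

## 5 Test Cases

### 5.1 On the assumptions

In both examples, $\gamma=1$, $\alpha_k\to1$, and $q$ is transcendental over the countable field $\mathbb K=\mathbb Q(\alpha_0,\alpha_1,\dots)$. This excludes only countably many values of $q$.

**Example 5.1 (Defect two).** Let $g$ be the indicator of $\mathbb R_+^2$ and

$$f(x)=\tfrac12\langle x,(I-Q)x\rangle,\qquad Q=q\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad0<q<\tfrac13 .$$

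Then $x^\star=0$, $\mathsf M=\{0\}$ and $\mathcal T_\gamma(y)=\max(Qy,0)$. Start from $x_0=(1,0)$, so that $x_1=(2q,0)$. We show by induction that $x_k$ has exactly one nonzero entry $s_k$, which is a polynomial of degree $k$ in $\mathbb K[q]$.

- Suppose that $x_k$ and $x_{k-1}$ lie on the same axis. The entry $t=(1+\alpha_k)s_k-\alpha_ks_{k-1}$ of $y_k$ has degree $k$, so it is nonzero. If $t>0$, the next iterate stays on this axis with $s_{k+1}=2qt$. Otherwise it changes axis, with $s_{k+1}=-qt$.
- If they lie on different axes, then $x_{k+1}$ is on the axis of $x_k$, with $s_{k+1}=q(2(1+\alpha_k)s_k+\alpha_ks_{k-1})$.

The iterates never reach $\mathsf M$, although Assumption 4 holds. Thus Theorem 4.1(ii) does not extend to defect two. The example also shows that a constant *number* of nonzero entries certifies nothing.

**Example 5.2 (A nonquadratic loss).** Write $x=(s,t)$, let $g$ be the indicator of $\{t\ge0\}$, and let $0<q<1$. A tilde denotes extrapolation with coefficient $\alpha_k$. Set $s_{-1}=s_0=1$ and $s_{k+1}=q\tilde s_k$.

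The $\tilde s_k$ have distinct degrees in $q$, so they are distinct and nonzero. They tend to zero, since the limiting recurrence has spectral radius $\sqrt q$. We can therefore choose smooth bumps $\chi_k$, equal to one near $\tilde s_k$, with disjoint supports avoiding $0$. Let $\chi$ be smooth and compactly supported, with $\chi(t)=t$ on $[-1,1]$. For a positive sequence $(t_k)$ with $t_{-1}=t_0$, define

$$f(s,t)=\tfrac{1-q}2(s^2+t^2)-\chi(t)\sum_{k\ge0}(t_{k+1}-q\tilde t_k)\chi_k(s).$$

Take the $t_k$ small and decreasing fast enough that the series converges in every $\mathcal C^p$ norm and has small $\mathcal C^2$ norm. Then $f$ is smooth and strongly convex, with $L<1$, and $\mathcal T_\gamma(\tilde s_k,\tilde t_k)=(s_{k+1},t_{k+1})$.

The iterates converge to the unique minimizer $0$ and stay in the wrong cell $\{t>0\}$. Hence Corollary 3.3 does not extend to all smooth losses, and the eigenvector condition cannot be removed from Theorem 4.1.

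### 5.2 Provisional acceleration

The two methods of [1, Sec. 3.2] skip the inertial step when a test fires.

Test $\mathsf T^1$ can fire at step $k$ only if $x_k$ lies on a candidate manifold that does not contain $x_{k-1}$. If the candidates are unions of cells, it never fires after the first iterate of a stay. Our proofs use only the later steps and (2.2). Therefore Theorem 3.2 and its corollaries hold for this method, as does Theorem 4.1 when $\mathsf M$ is the only candidate.

Test $\mathsf T^2$ fires if the plain step lands on a candidate manifold and the accelerated step does not. With the threshold recommended in [1], it also requires $\|x_k-y_{k-1}\|\le\|x_1-x_0\|$ and $F(x_k)\le F(x_0)$.

Run this method on Example 5.1, with the two axes as candidates. By induction, $x_k=(s_k,0)$ with $s_k$ positive, decreasing and of degree $k$, and $y_{k-1}\in(0,1]\times\{0\}$. Indeed, both side conditions then hold. If $t>0$, the accelerated step is accepted and $s_{k+1}=2qt$, with $t\le s_k$. If $t<0$, it is rejected and $s_{k+1}=2qs_k$.

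The method thus stays on a wrong cell forever, on a strongly convex quadratic program in two variables. The added stability of $\mathsf T^2$ comes at the cost of Corollary 3.3.

## 6 Conclusion

The oscillations of the accelerated proximal gradient prevent it from keeping a wrong structure for long. For quadratic losses, we determined the worst-case length of a stay on a drift-free cell up to constants, and it remains bounded on degenerate problems. The same oscillations make the qualifying condition generically necessary for identification. Our bounds concern one uninterrupted stay; they do not control how often the iterates return to a cell.

## Appendix A. The Usual Inertial Sequences

**Lemma A.1.** *Let $0<p\le1$, $q\ge0$, $t_0=1$, $t_{k+1}=\frac12\big(p+\sqrt{q+4t_k^2}\big)$ and $\alpha_{k+1}=(t_k-1)/t_{k+1}$. Then Assumption 2 holds with $a=\frac2p\max\{1+h,4h\}$, where $h=(p+\sqrt q)/2$.*

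This is the family of [13]. Nesterov's sequence is $p=q=1$, and those of [4] correspond to $q=0$.

*Proof.* On the half-plane $\operatorname{Re}t>0$, the principal root $s=\sqrt{t^2+q/4}$ is analytic. We have

$$2(\operatorname{Re}s)^2=|t^2+q/4|+\operatorname{Re}(t^2)+q/4\ge2(\operatorname{Re}t)^2.$$

The imaginary parts of $s$ and $t$ have the same sign, so $|s-t|^2\le|s-t|\,|s+t|=q/4$. Thus $\psi(t)=p/2+s$ satisfies $\operatorname{Re}\psi(t)\ge\operatorname{Re}t$ and $|\psi(t)-t|\le h$.

We have $(\Delta^j\beta)_k=B_j(t_{k-1})$, where $B_0(t)=(1+\psi(t)-t)/\psi(t)$ and $B_{j+1}=B_j\circ\psi-B_j$. We claim that

$$|B_j(t)|\le\frac{(1+h)\,j!\,(4h)^j}{(\operatorname{Re}t)^{j+1}}.$$

This is clear for $j=0$. The induction step is Nagumo's classical estimate. If $|B_j(t)|\le A(\operatorname{Re}t)^{-m}$ with $m=j+1$, Cauchy's inequality on the disc of radius $\operatorname{Re}t/(m+1)$ gives $|B_j'(t)|\le4mA(\operatorname{Re}t)^{-m-1}$. Integrating along $[t,\psi(t)]$ proves the claim for $j+1$. We conclude with $t_{k-1}\ge kp/2$. ∎

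## Appendix B. Proof of Lemma 3.1

We use test functions, as in nonexistence proofs for differential inequalities [15]. Sequences are indexed by $\mathbb Z$, with $\alpha_k$ extended arbitrarily to $k<0$. We write $c^+_k=c_{k+1}$ and define

$$(\mathcal L\varphi)_k=\varphi_k-(1+\alpha_k)\varphi_{k+1}+\alpha_{k+1}\varphi_{k+2},\qquad\text{that is,}\quad\mathcal L\varphi=\Delta^2\varphi-\Delta(\beta\varphi^+).$$

With $\tau=\sigma^2-1$, a $\sigma$-mode satisfies $e_k+\tau\big(e_k-(1+\alpha_{k-1})e_{k-1}+\alpha_{k-1}e_{k-2}\big)=0$. Summation by parts gives

$$\langle(1+\tau\mathcal L)\varphi,e\rangle=0\tag{B.1}$$

for every $\varphi$ supported in $\mathcal I$ minus its first two points. To treat both parts together, we fix $s\in\{0,1\}$. Part (i) uses $s=1$ and part (ii) uses $s=0$.

**Step 1: one frequency.** Let $\ell=\lceil3\sigma\rceil$. Then $3\le\ell\le4\sigma$, $\tau\le\ell^2/9$ and $\ell(\ell-1)\ge8\tau$.

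Let $\varphi$ be the threefold convolution of the indicator of $\{0,\dots,\ell-1\}$, translated by $2$. It is supported in $[2,3\ell)$ and has sum $\ell^3$, with $0\le\varphi\le\ell^2$ and $|\Delta\varphi|\le\ell$. Its second difference equals $1,-2,1$ on $[0,\ell)$, $[\ell,2\ell)$, $[2\ell,3\ell)$ respectively, and vanishes elsewhere. On the middle block, $\varphi\ge\ell(\ell-1)/2\ge4\tau$.

Set $\mu=s\varphi+\tau\Delta^2\varphi$. If $s=1$, then $\mu\ge\tau|\Delta^2\varphi|\ge0$. If $s=0$, then $|\mu|=\tau|\Delta^2\varphi|$. In both cases, we have the pointwise bounds

$$\tau|\Delta^j\varphi|\le\ell^{2-j}|\mu|,\qquad j=0,1,2.\tag{B.2}$$

Construct $\tau_i,\ell_i,\varphi_i,\mu_i$ in this way for $\sigma_1,\dots,\sigma_d$, and put

$$\Lambda=\sum_i\ell_i,\qquad k_0=\max\{K+2,\lceil12a\Lambda\rceil\},\qquad\varepsilon=a/k_0 .$$

Let $[\psi_1,\dots,\psi_d]$ denote the convolution $\psi_1*\dots*\psi_d$ translated by $k_0$. Our test function is $\Psi=[\varphi_1,\dots,\varphi_d]$.

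It is supported in $[k_0+2d,\ k_0+3\Lambda-d]$, and

$$k_0+3\Lambda-d\le K+15a\Lambda\le K+60a\sum_i\sigma_i\le K+N.$$

Each application of $\mathcal L$ extends the support by at most two points to the left. Hence (B.1) applies to any polynomial in $\mathcal L$ of degree less than $d$ acting on $\Psi$.

**Step 2: variable coefficients.** Let $(m)_j=m(m+1)\cdots(m+j-1)$, with $(m)_0=1$. Let $\mathcal A_m$ be the set of sequences $c$ such that

$$|(\Delta^jc)_k|\le(m)_j\,\varepsilon^{m+j}\qquad\text{for all }j\ge0,\ k\ge k_0.$$

These sets are convex, symmetric and stable under $c\mapsto c^+$. Moreover,

$$1\in\mathcal A_0,\qquad\beta\in\mathcal A_1,\qquad\Delta\mathcal A_m\subset m\,\mathcal A_{m+1},\qquad\mathcal A_m\mathcal A_{m'}\subset\mathcal A_{m+m'},$$

where only indices $k\ge k_0$ matter. The last inclusion follows from the discrete Leibniz rule and the identity $\sum_i\binom ji(m)_i(m')_{j-i}=(m+m')_j$.

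Direct expansion gives

$$\mathcal L(c\psi)=c\,\Delta^2\psi+\sum_{j=0}^2(E_jc)\,\Delta^j\psi,\tag{B.3}$$

with

$$\begin{aligned}E_0c&=\Delta^2c-\Delta(\beta c^+),\\ E_1c&=2(\Delta c)^++\beta c^+-2(\beta c^+)^+,\\ E_2c&=\Delta c+(\Delta c)^+-(\beta c^+)^+.\end{aligned}$$

For $c\in\mathcal A_m$, these lie in $(m+1)^2\mathcal A_{m+2}$, $(2m+3)\mathcal A_{m+1}$ and $(2m+1)\mathcal A_{m+1}$ respectively. With $\mathcal B_m=m!\,\mathcal A_m$, we obtain

$$E_0\mathcal B_m\subset\mathcal B_{m+2},\qquad E_1\mathcal B_m\subset3\mathcal B_{m+1},\qquad E_2\mathcal B_m\subset2\mathcal B_{m+1}.\tag{B.4}$$

**Step 3: all frequencies.** We claim that, pointwise,

$$\Big|\prod_{i=1}^d(s+\tau_i\mathcal L)\Psi-[\mu_1,\dots,\mu_d]\Big|\le\frac12\,\big[|\mu_1|,\dots,|\mu_d|\big].\tag{B.5}$$

Apply the factors one after another using (B.3), and let the differences produced by the $i$-th factor fall on $\varphi_i$. This gives a sum of terms $c\cdot[\psi_1,\dots,\psi_d]$, all supported in $k\ge k_0$. For each $i$, one of the following happens:

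- $\psi_i=\mu_i$, and the coefficient $c$ is unchanged;
- $\psi_i=\tau_i\Delta^j\varphi_i$ for some $j\in\{0,1,2\}$, and $E_j$ is applied to the coefficient.

Taking the first option for every $i$ gives $[\mu_1,\dots,\mu_d]$. Consider any other term, in which $E_j$ is used $n_j$ times, and let $m=2n_0+n_1+n_2\ge1$. By (B.4), its coefficient is at most $3^{n_1}2^{n_2}m!\,\varepsilon^m$ in absolute value. By (B.2), each modified factor satisfies $|\psi_i|\le\ell_i^{2-j}|\mu_i|$.

The left-hand side of (B.5) is therefore at most $[|\mu_1|,\dots,|\mu_d|]$ times $\sum_{m\ge1}m!\,\varepsilon^mC_m$, where $C_m$ is the coefficient of $z^m$ in

$$\prod_{i=1}^d\big(1+(3\ell_i+2)z+\ell_i^2z^2\big).$$

The $i$-th factor is dominated coefficientwise by $\exp(4\ell_iz)$, so $m!\,C_m\le(4\Lambda)^m$. Since $4\Lambda\varepsilon\le1/3$, the sum is at most $1/2$. This proves (B.5).

**Step 4: the weights.** For (i), take $s=1$. By (B.5),

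$$\widetilde w:=\prod_i(1+\tau_i\mathcal L)\Psi\ \ge\ \tfrac12[\mu_1,\dots,\mu_d]\ \ge\ 0 .$$

This vector is supported in $\mathcal I$, and it is nonzero because $\mu_i$ has sum $\ell_i^3$. The factors commute, so (B.1) shows that $\widetilde w$ annihilates every $\sigma_i$-mode. Normalizing it gives $w$.

For (ii), take $s=0$, $d=m$ and $\sigma_1=\dots=\sigma_m=\sigma$. Set $w=\Psi/\ell^{3m}$, which is a probability vector, and $w'=(\tau\mathcal L)^mw$. Since $\|\mu\|_1=4\ell\tau$, (B.5) gives

$$\|w'\|_1\le\tfrac32\big(4\tau/\ell^2\big)^m\le\tfrac32(4/9)^m\le2^{1-m}.$$

Let $e$ be a $\sigma'$-mode, with $\tau'=\sigma'^2-1\le\tau$. Applying (B.1) $m$ times yields $\langle w,e\rangle=(-\tau')^m\langle\mathcal L^mw,e\rangle$. Hence $|\langle w,e\rangle|\le|\langle w',e\rangle|$. ∎
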